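# How Much a Data Order Is Worth: An Exact Minimax Theory of Curriculum-Based Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining corpora mix data of very different quality. Luo et al. (2025) found that sorting the data from worst to best helps under a constant learning rate (LR), and that standard LR decay removes most of the benefit. We determine what any data order is worth when the loss is convex and Lipschitz and low quality displaces its minimizer. For every corpus and every order, the minimax error of deterministic one-pass training is exactly the value of an explicit convex program. The program shows that ascending quality is the optimal order. It also shows that a random shuffle is worse by a factor of at most $\sqrt2$, provided that the optimizer reads the quality scores. Hiding the scores, reversing the order, or using a standard decay to zero can each cost a factor of order $N^{1/4}$ on $N$ samples. When only the ranking of the data is known, a constant or moderately decaying LR is optimal up to constants among all schedules and averaging rules on the sorted data, and loses a factor $\Theta(\sqrt{\log N})$. The best adaptive method loses $\Theta(\sqrt{\log\log N})$.

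## 1 Introduction

High-quality text is scarce, so language models are trained on data of mixed quality. A quality score can be used to filter the corpus or to order it. Luo et al. (2025) showed that the outcome of ordering depends strongly on the optimizer. Their ascending curriculum beat shuffling under a constant LR. It lost most of this advantage under cosine and Warmup-Stable-Decay (WSD) schedules, and regained it with moderate decay or weight averaging. They reproduced these effects on a two-dimensional quadratic and called for data orders and optimizers to be designed together.

Later theory treats two kinds of data and quadratic losses. Zhu et al. (2026) optimize quality and batch-size schedules for SGD with two levels of label noise. Wen et al. (2026) optimize the mixing of two sources under a given LR schedule. These results concern particular dynamics. When an order performs badly, they cannot tell us whether the order or the optimizer is at fault.

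We therefore ask: *what is the smallest error that any optimizer can guarantee from a given data order?* We study this question for convex Lipschitz losses, a class whose worst-case bounds track the effect of LR schedules on language models well (Schaipp et al., 2025).

**Our Contributions.** Our main result, Theorem 2.1, answers the question exactly for every order and every distribution of quality. The answer is a convex program, and a solution of the program gives an optimal algorithm.

In Section 3 we evaluate the program. Let $N(r)$ count the samples whose quality is within $r$ of the target, and let $D$ bound the distance from initialization to the target. The best order has error exactly
$$V=\int_0^D\frac{dr}{\sqrt{1+N(r)}}.\tag{1}$$
Unlimited computation and repeated passes improve this by at most a constant factor. A random order has value at most $\sqrt2\,V$ on average, whereas a shuffled stream without scores is no better than filtering. In this model, then, the main benefit of sorting is that it conveys the scores to an optimizer that does not read them.

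In Section 4 we study the schedules used in practice. We quantify how many of the best samples a decaying schedule wastes. We then prove that the constant and moderately decaying schedules proposed by Luo et al. are minimax optimal among schedules, up to constants, when the scores give only a ranking. Finally, we find the optimal rate among all methods in that setting.

Related work is discussed in Appendix A. All proofs are in Appendices B–D.

## 2 A Convex Program Gives the Value of Every Data Order

**Problem Setup.** A corpus has $N$ samples. Each has a *level* in $[0,D]$, where $D>0$. Level $0$ is the target distribution, and larger levels are worse. We write $N(r)$ for the number of samples of level at most $r$. The best sample has *rank* $1$, and ties are broken arbitrarily. A *data order* is the list $\mathbf q=(q_1,\dots,q_N)$ of levels in training order. It is *ascending* in quality if $q_1\ge\dots\ge q_N$, and *descending* if $q_1\le\dots\le q_N$.

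An *instance*, in any dimension $d$, consists of the following.

- A convex $1$-Lipschitz function $F:\mathbb R^d\to\mathbb R$ with $\min F=F(0)=0$.
- A $1$-Lipschitz path $u:[0,D]\to\mathbb R^d$ with $u(D)=0$. Data of level $q$ have expected excess loss $F(w-u(q))$. The target loss is $\mathcal L(w)=F(w-u(0))$.
- Independent gradient oracles. When queried at $w$, sample $t$ returns $g_t$ with $\mathbb Eg_t\in\partial F(w-u(q_t))$ and $\mathbb E\|g_t\|^2\le1$.

Thus a level bounds the distance, along the path, from the best model for that data to the best model for the target. Training starts at the origin. The example of Luo et al. has the same structure, with a quadratic $F$, a straight path and evenly spaced levels. For a gradient bound $G$, multiply all errors by $G$ and divide all learning rates by $G$.

A *learner* knows $D$ and $\mathbf q$ but not the instance. It queries each sample once, in order, at points $w_1,\dots,w_N$ of its choice, and outputs $w_{N+1}$. Its memory and computation are unrestricted. Its *error* is the supremum of $\mathbb E\mathcal L(w_{N+1})$ over instances. The *value* $R(\mathbf q)$ of the order is the infimum of the error over deterministic learners. We set $q_{N+1}=0$.

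**Flows.** A *flow* is an array of numbers $\lambda_{ti}\ge0$, for $1\le t<i\le N+1$. With $e_1,\dots,e_{N+1}$ the standard basis, its *mass vector* at threshold $r$ is
$$m(r)=e_{N+1}+\sum_{t<i}\lambda_{ti}\,\mathbf 1\{q_t\le r\}\,(e_t-e_i).$$
The flow is *admissible* if $m(D)\ge0$ in every coordinate.

One unit of mass starts at the output index. As the threshold rises past $q_t$, sample $t$ may take mass, but only from indices that come later in training. The quantity $\|m(r)\|^{-2}$ acts as the number of samples available for learning the part of the path at level $r$.

**Theorem 2.1.** *For every data order,*
$$R(\mathbf q)=\min_{\lambda\ \mathrm{admissible}}\int_0^D\|m(r)\|_2\,dr.$$
*Given an optimal flow, put $\sigma(r)=\|m(r)\|$ and*
$$\Lambda_i=m_i(D)+\sum_{t<i}\lambda_{ti},\qquad K_{ti}=\int_0^D\frac{m_t(r)m_i(r)}{\sigma(r)}\,dr.$$
*The value is attained by the learner*
$$w_i=\frac1{\Lambda_i}\sum_{t<i}\big(\lambda_{ti}w_t-K_{ti}g_t\big),\tag{2}$$
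*where $w_i=0$ if $\Lambda_i=0$. The lower bound already holds for noiseless oracles in dimension $2N+2$.*

The mass vector is constant between consecutive levels, so this is a second-order cone program with $O(N^2)$ variables. The optimal learner combines gradient steps with averages of earlier checkpoints.

## 3 Sorting Is Optimal, but the Gain Comes from the Scores

We compare each order with $V$ from (1) and with the *filtering bound*
$$V_{\rm filt}=\min_{0\le r\le D}\Big\{r+\frac{D-r}{\sqrt{1+N(r)}}\Big\}.$$
The filtering bound describes a learner that discards all samples above level $r$ and accepts a bias of $r$. We always have $V\le V_{\rm filt}\le2(N+1)^{1/4}V$ (Appendix C.3). Table 1 below shows that a gap of order $N^{1/4}$ occurs.

**Ascending Order + a Matched Schedule.** In ascending order the program has a closed-form solution, and (2) reduces to plain SGD.

**Theorem 3.1.**

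*(a) Every order has $R(\mathbf q)\ge V$. If the levels are distinct and smaller than $D$, the inequality is strict for every order except the ascending one.*

*(b) In ascending order, the last iterate of $w_{t+1}=w_t-\eta_tg_t$, $w_1=0$, has error exactly $V$ for*
$$\eta_t=(N+1-t)\int_{q_t}^D\frac{dr}{(1+N(r))^{3/2}}.\tag{3}$$

*(c) Suppose that each sample is a random convex $1$-Lipschitz loss with mean $F(\cdot-u(q_t))$. Every estimator, even a randomized one that sees all these losses and their levels in full, has error at least $V/14$.*

The schedule (3) is linear decay multiplied by a factor that grows as the data improve. When all levels are zero, it is the optimal schedule of Zamani and Glineur (2023). For evenly spaced levels it is approximately $2DN^{-1/2}(\sqrt x-x)$, where $x$ is the fraction of training that remains. It then peaks three quarters of the way through the run.

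**Random Order + Visible Scores.** A shuffle scatters the best samples throughout training. For a suitable learner, this costs very little.

**Theorem 3.2.** *For every corpus, a uniformly random order satisfies*
$$\mathbb E\,R(\mathbf q)\le\int_0^D\sqrt{\frac2{2+N(r)}}\,dr\le\sqrt2\,V.$$
*The same bound is achieved by a randomized learner that knows the function $N(\cdot)$ and sees each sample's rank only on arrival.*

The learner gives the samples random arrival times. At each threshold $r$, it weights a sample of level at most $r$ by the time elapsed since the previous such sample. Unlike SGD, it stores more than one parameter vector.

**Hidden Scores or Descending Order + Any Optimizer.** We model standard shuffled training as *score-blind sampling*. Choose a probability vector $p$ on the corpus and a length $T$ with $Tp_i\le1$, so that each sample is used at most once in expectation. Draw $T$ independent indices from $p$. For each index, the learner receives a fresh sample of that level but is not told the index. This allows any filter, fixed mixture, optimizer, schedule and averaging rule.

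**Theorem 3.3.**

*(a) Every order has $R(\mathbf q)\le V_{\rm filt}$, and the descending order has $R(\mathbf q)\ge V_{\rm filt}/2$.*

*(b) Under score-blind sampling, every learner, randomized or not, has error at least $V_{\rm filt}/12$.*

## 4 Moderate Decay Is the Right Schedule When Only the Ranking Is Known

Call a learner *linear* if each query lies in the span of the earlier gradients and the output is $-\sum_th_tg_t$, with coefficients $h_t$ fixed in advance. This includes SGD with any LR schedule, momentum and fixed checkpoint-averaging weights.

**Ascending Order + Decay to Zero.** For a linear learner whose coefficients are not all zero, define the *effective count*
$$\widetilde N(r)=N\cdot\frac{\sum_{t:\,q_t<r}|h_t|}{\sum_t|h_t|}.$$

**Theorem 4.1.** *In ascending order, such a learner has error at least*
$$\sup_{0<r\le D}\ \frac{r}{8\sqrt{1+\widetilde N(r)}}.$$

Suppose that the average LR is comparable to the peak LR, and that the LR at rank $n$ is $O((n/N)^p)$ times the peak. Then the best $n$ samples have effective count $O(n^{p+1}/N^p)$. Under linear or WSD decay to zero ($p=1$), the best $\sqrt N$ samples count as $O(1)$ samples. Under cosine decay to zero ($p=2$), the same holds for the best $N^{2/3}$.

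Tuning the peak does not change the effective count. Averaging on top of the decay cannot increase it, because averaging multiplies $\eta_t$ by a nonincreasing function of $t$.

**Table 1.** Orders of the error for $D=1$. The last two columns are lower bounds for the ascending order, valid for every peak LR.

| Level of rank $n$ | $V$ | $V_{\rm filt}$ | Linear or WSD decay | Cosine decay |
|---|---|---|---|---|
| $n/N$ | $N^{-1/2}$ | $N^{-1/3}$ | $N^{-1/2}$ | $N^{-1/3}$ |
| $\sqrt{n/N}$ | $N^{-1/2}\log N$ | $N^{-1/4}$ | $N^{-1/4}$ | $N^{-1/6}$ |
| $N^{-1/4}\mathbf 1\{n>\sqrt N\}$ | $N^{-1/2}$ | $N^{-1/4}$ | $N^{-1/4}$ | $N^{-1/4}$ |

**Ascending Order + Moderate Decay and Averaging.** Schedule (3) requires the numerical levels, while a practical score supplies little more than a ranking. The next guarantee holds for every corpus without adapting the shape of the schedule.

**Theorem 4.2.** *Run SGD in ascending order with $\eta\le\eta_t\le\kappa\eta$, and set $\eta_{N+1}=\eta$. For $0\le k<N$, let $\bar w$ be the average of the last $k+1$ iterates, with weights proportional to $\eta_t$. Then*
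$$\mathbb E\mathcal L(\bar w)\le\frac{V^2}{\eta}+\kappa^2\eta\Big(2+\ln\frac N{k+1}\Big)+q_{N+1-k}.$$

Averaging shortens the logarithm, at the cost of the worst level inside the averaging window.

**The Price of Knowing Only the Ranking.** Now tell the learner only $N$, $D$, the ranks, and a number $v\ge V$. The number $v$ plays the role of one tuned hyperparameter. Errors are now worst-case over all corpora with $V\le v$.

**Theorem 4.3.** *There is an absolute constant $c>0$ for which the following hold. The lower bounds are for all sufficiently large $N$, with $D=v\sqrt N/2$.*

*(a) In ascending order, the schedules of Theorem 4.2 with $k=0$ and $\eta=v/(\kappa\sqrt{2+\ln N})$ have error at most $2\kappa v\sqrt{2+\ln N}$. Every linear learner in this order has error at least $c\,v\sqrt{\log N}$.*

*(b) In ascending order, an adaptive learner has error at most $20v\sqrt{1+\ln\log_2(N+1)}$. Every learner, randomized or not and in any order, has error at least $c\,v\sqrt{\log\log N}$.*

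## 5 Conclusion

We computed the exact minimax value of every data order in a convex model of data quality. Ascending order is optimal, and it lets plain SGD attain the optimum. A shuffle is almost as good for an optimizer that reads the scores, which suggests testing such optimizers as an alternative to sorting. When only a ranking is available, a constant or moderately decaying LR is optimal among schedules up to constants.

These results are worst-case and dimension-free, and they assume that quality translates a common convex landscape. The lower bounds for linear learners do not cover Adam. We have not tested the new methods on language models.

## A Related Work

**Curricula and Data Quality.** The closest works are Luo et al. (2025), Zhu et al. (2026) and Wen et al. (2026). All three analyze SGD on quadratics, the latter two through a continuous-time model with two kinds of data. We allow any number of levels and compare against all one-pass gradient methods, in a different loss class. The trade-off in $V_{\rm filt}$ goes back to Crammer et al. (2005). Xu and Tewari (2021) and Cohen et al. (2024) study which sources to sample. Hanneke and Kpotufe (2022) show the value of a ranking of sources in multitask classification.

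**Learning Rate Schedules.** With all levels zero, the value $D/\sqrt{N+1}$ is known. Drori and Teboulle (2016) proved the lower bound, and Zamani and Glineur (2023) attained it with linear decay; see also Defazio et al. (2023). Our proof of Theorem 2.1 uses the resisting oracle of Nemirovski and Yudin (1983) and the idea of turning a dual certificate into an algorithm (Drori and Taylor, 2020). The new ingredient is the threshold-indexed flow, which makes the two bounds meet for every order.

Inequality (7) below is a form of the moving-reference-point argument of Zamani and Glineur. Logarithmic last-iterate losses for particular schedules are known (Harvey et al., 2019; Zamani and Glineur, 2023). On homogeneous data, decay or averaging removes them. Theorem 4.3(a) shows that neither does so for a ranked corpus.

**Distribution Shift and Adaptation.** Zinkevich (2003) and Fahrbach et al. (2023) bound cumulative regret under drift, and the latter show that drift favors larger learning rates. Cutler et al. (2021) study tracking under strong convexity. Our adaptive learner uses the magnitude–direction decomposition of Cutkosky and Orabona (2018). Its multiplicative update follows Cesa-Bianchi et al. (2007), with the quadratic correction of Catoni (2012). The matching lower bound is a testing argument in the tradition of Lepski (1990).

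## B Proofs in Section 2

We show that each flow gives a learner, that each feasible point of a second program gives a hard instance, and that the two programs are dual.

**Lemma B.1.** *For any admissible flow and any positive step function $\sigma$, the learner (2) has error at most*
$$\int_0^D\Big(\frac{\sigma(r)}2+\frac{\|m(r)\|^2}{2\sigma(r)}\Big)dr.$$

*Proof.* The definitions give
$$\Lambda_i=\mathbf 1\{i=N+1\}+\sum_{j>i}\lambda_{ij},\qquad m_i(r)=\Lambda_i\mathbf 1\{q_i\le r\}-\sum_{t<i}\lambda_{ti}\mathbf 1\{q_t\le r\}.\tag{4}$$
If $\Lambda_i=0$, then admissibility forces every $\lambda_{ti}$ to vanish, and so $m_i\equiv0$. Hence $\Lambda_iw_i=\sum_{t<i}(\lambda_{ti}w_t-K_{ti}g_t)$ holds for every $i$.

Put $y_i=w_i-u(q_i)$ and $f_i=\mathbb EF(y_i)$. Let $g_{N+1}$ be a subgradient of $F$ at $y_{N+1}$, used only in the analysis. For $t<i$, both $y_t$ and $y_i$ are determined before $g_i$ is drawn. Convexity therefore gives
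$$f_i\le\mathbb E\langle g_i,y_i\rangle,\qquad f_i-f_t\le\mathbb E\langle g_i,y_i-y_t\rangle.$$
Add these inequalities with the nonnegative weights $m_i(D)$ and $\lambda_{ti}$. By (4), the left side is $f_{N+1}$, so
$$f_{N+1}\le\sum_i\mathbb E\Big\langle g_i,\ \Lambda_iy_i-\sum_{t<i}\lambda_{ti}y_t\Big\rangle.$$

Write $u(q)=\int_q^D\nu(r)\,dr$ with $\|\nu\|\le1$. By (2) and (4),
$$\Lambda_iy_i-\sum_{t<i}\lambda_{ti}y_t=-\sum_{t<i}K_{ti}g_t-\int_0^Dm_i(r)\nu(r)\,dr.$$
Let $S(r)=\sum_im_i(r)g_i$. Since $-\langle\nu,S\rangle\le\sigma/2+\|S\|^2/(2\sigma)$,
$$f_{N+1}\le-\sum_{t<i}K_{ti}\,\mathbb E\langle g_t,g_i\rangle+\int_0^D\Big(\frac\sigma2+\frac{\mathbb E\|S\|^2}{2\sigma}\Big)dr.$$
Expand $\|S\|^2$. Its cross terms cancel the first sum exactly, and its diagonal terms have total expectation at most $\|m\|^2$. ∎

The coordinates of $m(r)$ sum to $1$, so $\sigma=\|m\|$ is positive. With this choice the bound is $\int_0^D\|m\|\,dr$.

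Call a pair $(c,\beta)$ *feasible* if $c:[0,D]\to\mathbb R^{N+1}$ is $1$-Lipschitz, $c(D)=0$, $\beta\in\mathbb R_{\ge0}^{N+1}$, and
$$c_t(q_t)-\beta_t\ge c_i(q_t)-\beta_i\qquad\text{for all }t<i.\tag{5}$$

**Lemma B.2.** *For every feasible pair, $R(\mathbf q)\ge c_{N+1}(0)-\beta_{N+1}$.*

*Proof.* For orthonormal vectors $\phi_1,\dots,\phi_{N+1}\in\mathbb R^{2N+2}$, consider the instance
$$F(x)=\max\Big\{0,\ \max_i\big(\langle\phi_i,x\rangle-\beta_i\big)\Big\},\qquad u(q)=-\sum_ic_i(q)\phi_i.$$
Give the constant piece index $0$. The oracle returns the slope of the maximal piece of smallest index. At a point $w$ and level $q$, piece $i\ge1$ has value $\langle\phi_i,w\rangle+c_i(q)-\beta_i$.

Fix a deterministic learner. We choose the vectors while running it. When it produces $w_t$, choose a unit vector $\phi_t$ orthogonal to $w_1,\dots,w_t$ and $\phi_1,\dots,\phi_{t-1}$. For $t\le N$, answer the query using only pieces $0,\dots,t$.

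These answers agree with the final instance. Indeed, $\langle\phi_i,w_t\rangle=0$ for all $i\ge t$, so by (5) no later piece exceeds piece $t$ at query $t$. At the output, piece $N+1$ gives $\mathcal L(w_{N+1})\ge c_{N+1}(0)-\beta_{N+1}$. ∎

*Proof of Theorem 2.1.* The levels cut $[0,D]$ into finitely many intervals. Let $P$ be the supremum of $c_{N+1}(0)-\beta_{N+1}$ over feasible pairs for which $c$ is affine on each interval. This is a finite-dimensional convex program in $\beta$ and the velocities of $c$, and $0\le P\le D$.

We use the following form of strong duality (Rockafellar, 1970, Theorem 28.2). If a convex program on $\mathbb R^n$ has finite value and a feasible point satisfying all non-affine constraints strictly, then it has Lagrange multipliers with no duality gap. Here the only non-affine constraints are the speed limits, and $(c,\beta)=(0,0)$ is such a point.

Let $\lambda_{ti}\ge0$ be the multipliers of (5), and keep the other constraints. Then $P$ is the supremum, over $\|c'\|\le1$ and $\beta\ge0$, of
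$$c_{N+1}(0)-\beta_{N+1}+\sum_{t<i}\lambda_{ti}\big(c_t(q_t)-\beta_t-c_i(q_t)+\beta_i\big)=\int_0^D\langle-c'(r),m(r)\rangle\,dr-\langle\beta,m(D)\rangle.$$
Finiteness forces $m(D)\ge0$. Since $m$ is constant on each interval, the supremum equals $\int_0^D\|m\|\,dr$.

By Lemma B.2, $P\le R(\mathbf q)$. By Lemma B.1, $R(\mathbf q)$ is at most the cost of every admissible flow, and we have just found one of cost $P$. ∎

## C Proofs in Section 3

Call index $i$ *active* at threshold $r$ if $q_i\le r$. There are $1+N(r)$ active indices, including $N+1$.

### C.1 Proof of Theorem 3.1

**(a)** By (4), inactive coordinates of $m(r)$ are nonpositive, so the active coordinates sum to at least $1$. Cauchy–Schwarz gives $\|m(r)\|\ge(1+N(r))^{-1/2}$, with equality only if $m(r)$ is the uniform distribution on the active indices. Thus $R(\mathbf q)\ge V$.

Suppose that the levels are distinct and below $D$, and that $R(\mathbf q)=V$. An optimal flow is then uniform on the active indices for all $r\in[0,D)$. If the order is not ascending, there are $t<i\le N$ with $q_t<q_i$. As $r$ crosses $q_i$, the mass vector changes by $\sum_{j>i}\lambda_{ij}(e_i-e_j)$, which leaves $m_t$ unchanged. Uniformity requires $m_t$ to decrease, a contradiction.

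**(b)** Put $n_t=N+2-t$ and $\lambda_{ti}=1/n_{t+1}-1/n_t$ for all $i>t$. By (4), $\Lambda_i=1/n_i$. When the active set is $\{t,\dots,N+1\}$, the sum in (4) telescopes, giving $m_i=1/n_t$ on this set and $m_i=0$ elsewhere. The flow is therefore admissible and has cost $V$.

Moreover, $K_{ti}=B_t:=\int_{q_t}^D(1+N(r))^{-3/2}dr$ for every $i>t$. Subtracting consecutive instances of (2) gives
$$\frac{w_{t+1}}{n_{t+1}}-\frac{w_t}{n_t}=\Big(\frac1{n_{t+1}}-\frac1{n_t}\Big)w_t-B_tg_t.$$
This is $w_{t+1}=w_t-n_{t+1}B_tg_t$, which is schedule (3). Lemma B.1 and part (a) finish the proof.

**(c)** For $0\le k\le\log_4(N+1)$, let $I_k=\{r\in[0,D]:4^k\le1+N(r)<4^{k+1}\}$, and let $|I_k|$ be its length. Then $V\le\sum_k2^{-k}|I_k|$.

Use one block of $d_k=9\cdot4^{k+1}$ coordinates for each $k$, and draw an independent uniform sign $s_a$ for each coordinate $a$. Define
$$F(x)=\frac23\sum_k\frac1{d_k}\sum_{a\in\text{block }k}|x_a|,\qquad u_a(q)=\frac{s_a\,|I_k\cap[q,D]|}{\sqrt{d_k}}\quad(a\in\text{block }k).$$
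The path has unit speed.

The sample of rank $n$ and level $q$ draws a uniformly random subset $S_{nk}$ of each block. Its size is $b_{nk}=\lceil2^{k+1}/\sqrt n\rceil$ if $n<4^{k+1}$, and $b_{nk}=d_k$ otherwise. The sample loss is
$$\frac23\sum_k\frac1{b_{nk}}\sum_{a\in S_{nk}}|w_a-u_a(q)|.$$
Its mean is $F(w-u(q))$. Its squared Lipschitz constant is at most $\frac49\sum_kb_{nk}^{-1}\le\frac49(2+\frac1{27})<1$.

If $n\ge4^{k+1}$, then $I_k\cap[q,D]$ is empty, and the sample reveals no sign in block $k$. The other samples together reveal at most
$$\sum_{n<4^{k+1}}\Big(\frac{2^{k+1}}{\sqrt n}+1\Big)\le3\cdot4^{k+1}=\frac{d_k}3$$
signs in this block. Given the data, the remaining signs are uniform. For each of them, any estimator $\hat w$ has conditional expectation of $|\hat w_a-u_a(0)|$ at least $|I_k|/\sqrt{d_k}$. Hence
$$\mathbb E\mathcal L(\hat w)\ge\frac23\cdot\frac23\sum_k\frac{|I_k|}{6\cdot2^k}\ge\frac{2V}{27}\ge\frac V{14}.$$
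Some fixed choice of signs attains at least this average. ∎

### C.2 Proof of Theorem 3.2

Give each sample an independent uniform stamp in $[0,1]$, and train in order of increasing stamp. This order is uniformly random. Write $U_t$ for the stamp at position $t$, and give index $N+1$ stamp $1$ and rank $0$.

For each $t\le N$, let $i$ be the first later index of smaller rank. Let $U_t^-$ be the stamp of the last earlier index of smaller rank, or $0$ if there is none. Set $\lambda_{ti}=U_t-U_t^-$, and set all other entries to zero.

Activate the samples one at a time, in order of rank. The active stamps cut $[0,1]$ into gaps. We claim that each active index holds the length of the gap to its left, and that inactive indices hold nothing. This is true when only $N+1$ is active. A newly activated sample splits one gap and takes exactly the left part from that gap's owner, so the claim persists.

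The flow is therefore admissible, and the nonzero entries of $m(r)$ are the spacings of $n=N(r)$ independent uniform points. Each of the $n+1$ spacings has second moment $2/((n+1)(n+2))$. Thus
$$\mathbb E\|m(r)\|^2=\frac2{2+N(r)}.$$
Apply Lemma B.1 with $\sigma(r)=\sqrt{2/(2+N(r))}$ to each realization of the stamps, and take expectations. This proves the bound.

The sorted stamps are independent of the permutation, so the learner can draw them in advance. The function $\sigma$ does not depend on the order. All other coefficients needed for $w_i$ depend only on the stamps and ranks at positions up to $i$. The learner can therefore run online. ∎

### C.3 Proof of Theorem 3.3

Let $r_*$ attain the minimum in $V_{\rm filt}$. Set $\lambda_{t,N+1}=1/(1+N(r_*))$ when $q_t\le r_*$, and set all other entries to zero. The mass vector is always a probability vector. At thresholds of at least $r_*$, it is uniform on $1+N(r_*)$ indices. Hence $V\le R(\mathbf q)\le V_{\rm filt}$.

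For the rest of the proof, fix $r=V_{\rm filt}/2\le D/2$. The definition of $V_{\rm filt}$ gives
$$\frac{D-r}{\sqrt{1+N(r)}}\ge r.\tag{6}$$
In particular, $V\ge r/\sqrt{1+N(r)}\ge r^2/D$. Together with $V\ge D/\sqrt{N+1}$, this yields $V_{\rm filt}\le2\sqrt{DV}\le2(N+1)^{1/4}V$.

**Descending order.** Call a sample *good* if its level is below $r$. The good samples come first. Take $\beta=0$ and
$$c_t(q)=r\min\Big\{1,\frac{D-q}{D-r}\Big\}\ \text{ for good }t,\qquad c_{N+1}(q)=(r-q)_+,$$
with all other coordinates zero. By (6), $c$ is $1$-Lipschitz.

For good $t$, the value $c_t(q_t)=r$ is at least every coordinate. For any other sample $t$, all coordinates $i\ge t$ vanish at $q_t$. So (5) holds, and Lemma B.2 gives $R(\mathbf q)\ge r$.

**Score-blind sampling.** First suppose that $p$ gives the good samples mass at least $1/4$. Then $T\le4N(r)$. Take $d=12(1+N(r))$, $F(x)=\|x\|_1/d$ and $u(q)=(D-q)s/\sqrt d$, where $s$ is a uniform sign vector. A sample of level $q$ has loss $|w_a-u_a(q)|$ for a uniformly random coordinate $a$. At least $2d/3$ signs remain unseen. By (6), the error is at least $\frac23D/\sqrt d\ge r/6$.

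Now suppose that the good samples have mass below $1/4$. Put $a_i=(r-q_i)_+$, and consider the one-dimensional instance
$$F(x)=\sum_ip_i\big(|x+a_i|-a_i\big),\qquad u(q)=(r-q)_+.$$
Here $F(0)=0$ and $F(x)\ge\frac34|x|-\frac14|x|=|x|/2$. A sample of level $q_j$ has loss $|w-a_j+a_i|$, with a fresh $i\sim p$. Its mean is $F(w-u(q_j))$ plus a constant, so it gives a valid oracle.

In the mirror instance, given by $F(-x)$ and $-u$, the sample loss is $|w+a_j-a_i|$. Under score-blind sampling, $i$ and $j$ are independent draws from $p$, so the two instances generate identically distributed data. Their target losses sum to at least $(|w-r|+|w+r|)/2\ge r$. One of them therefore has error at least $r/2$. ∎

## D Proofs in Section 4

### D.1 Proof of Theorem 4.1

Write $H(r)=\sum_{t:\,q_t<r}|h_t|$. Throughout, $\operatorname{sign}(0)=0$.

**Lemma D.1.** *If a linear learner in ascending order has error at most $\varepsilon>0$, then $H(r)\ge r^2/(4\varepsilon)$ for all $r\in[2\varepsilon,D]$.*

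*Proof.* Take $F(x)=\mu|x|$ with $\mu=2\varepsilon/r$, the path $u(q)=(r-q)_+$, and gradients $\mu\operatorname{sign}(w-u(q_t))$. The samples of level at least $r$ come first. By the span condition, they are all queried at $0$ and return $0$. Thus $|w_{N+1}|\le\mu H(r)$, and
$$\varepsilon\ge\mu\big(r-\mu H(r)\big)=2\varepsilon-\mu^2H(r).$$
Rearranging proves the lemma. ∎

Let $\varepsilon$ be the learner's error, and let $H=\sum_t|h_t|$. Take $u\equiv0$ and $F(x)=\mu|x|$ with $\mu=1/(2\sqrt{\pi N})$. Let $g_t=\mu\operatorname{sign}(w_t)+\xi_t$, with independent $\xi_t\sim\mathcal N(0,1/2)$.

We have $\mathbb E|\sum_th_t\xi_t|\ge H/\sqrt{\pi N}=2\mu H$, while the sign terms change the output by at most $\mu H$. Therefore $\varepsilon\ge\mu^2H=H/(4\pi N)$.

If $r<2\varepsilon$, the claimed bound is immediate. Otherwise Lemma D.1 gives
$$\frac{r^2}{4\varepsilon}\le H(r)=\frac{\widetilde N(r)}NH\le4\pi\widetilde N(r)\,\varepsilon.$$
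The theorem follows because $16\pi<64$. ∎

### D.2 Proof of Theorem 4.2

Define the Moreau envelope $M^\tau(x)=\min_y\{F(y)+\|x-y\|^2/(2\tau)\}$. It is nonincreasing in $\tau$.

**Lemma D.2.** *If $\mathbb Eg\in\partial F(x)$, $\mathbb E\|g\|^2\le1$ and $\tau,h,b>0$, then*
$$\mathbb EM^\tau(x-hg)\le M^{\tau+h}(x)+\frac{h^2}{2\tau},\tag{7}$$
$$M^{\tau+b}(x+\delta)\le M^\tau(x)+\frac{\|\delta\|^2}{2b}.\tag{8}$$

*Proof.* Put $\theta=h/(\tau+h)$. For any $y$, let $y'=(1-\theta)y+\theta x$. Convexity gives $F(y')\le F(y)+\theta\langle\mathbb Eg,x-y\rangle$. Since $h(1-\theta)/\tau=\theta$,
$$\frac{\mathbb E\|x-hg-y'\|^2}{2\tau}\le\frac{(1-\theta)^2\|x-y\|^2}{2\tau}-\theta\langle\mathbb Eg,x-y\rangle+\frac{h^2}{2\tau}.$$
Add the two inequalities, use $(1-\theta)^2/\tau\le1/(\tau+h)$, and minimize over $y$. This gives (7). Inequality (8) follows from $\|z+\delta\|^2/(\tau+b)\le\|z\|^2/\tau+\|\delta\|^2/b$. ∎

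Set $q_0=D$, $\rho_t=q_{t-1}-q_t$ and $n_t=N+2-t$. Then $V=\sum_{t=1}^{N+1}\rho_t/\sqrt{n_t}$. Define
$$b_t=\frac{\eta\rho_t\sqrt{n_t}}{2V}\quad(1\le t\le N+1),\qquad\tau_t=\eta n_{t+1}-\sum_{j>t}b_j\quad(0\le t\le N).$$
Since $\sum_{j>t}\rho_j\sqrt{n_j}\le n_{t+1}V$, we have $\tau_t\ge\eta n_{t+1}/2$. Also, $\tau_{t-1}+b_t=\tau_t+\eta\le\tau_t+\eta_t$ for $1\le t\le N$.

Apply (7), monotonicity, and then (8), skipping (8) when $\rho_t=0$. This gives
$$\mathbb EM^{\tau_t}(w_{t+1}-u(q_t))\le\mathbb EM^{\tau_{t-1}}(w_t-u(q_{t-1}))+\frac V\eta\frac{\rho_t}{\sqrt{n_t}}+\frac{\kappa^2\eta}{n_{t+1}}.$$
The initial envelope is $M^{\tau_0}(0)=0$. Put $T=N+1-k$, sum over $t<T$, and apply (8) once more. Since $\tau_{T-1}+b_T\le\eta n_T$, we obtain
$$\mathbb EM^{\eta n_T}(w_T-u(q_T))\le\frac{V^2}\eta+\kappa^2\eta\sum_{n=k+1}^N\frac1n.\tag{9}$$

Let $y$ attain the minimum in this envelope, and put $z=y+u(q_T)$. Telescope $\|w_t-z\|^2$ over $t\ge T$, including a virtual subgradient step at $t=N+1$:
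$$\sum_{t=T}^{N+1}\eta_t\,\mathbb E\big[F(w_t-u(q_t))-F(z-u(q_t))\big]\le\frac12\mathbb E\|w_T-z\|^2+\frac12\sum_{t=T}^{N+1}\eta_t^2.$$
The Lipschitz conditions give $F(z-u(q_t))\le F(y)+q_T-q_t$ and $\mathcal L(w_t)\le F(w_t-u(q_t))+q_t$. Divide by $\sum_{t\ge T}\eta_t\ge\eta n_T$ and apply Jensen's inequality:
$$\mathbb E\mathcal L(\bar w)\le\mathbb EM^{\eta n_T}(w_T-u(q_T))+\frac{\kappa\eta}2+q_T.$$
The theorem follows from (9) and $\sum_{n=k+1}^N1/n\le1+\ln(N/(k+1))$. ∎

### D.3 Upper Bounds in Theorem 4.3

The upper bound in (a) is Theorem 4.2 with $k=0$. We now construct the learner for (b).

**The learner.** Put $J=\lfloor\log_2(N+1)\rfloor$ and $\Gamma=1+\ln J$. Ignore the samples of rank at least $2^J$. Run stages $j=J,\dots,1$, starting from $x_{J+1}=0$.

Stage $j$ uses the $n=2^{j-1}$ samples of ranks $2^j-1,\dots,2^{j-1}$. Set $\gamma=\sqrt{\Gamma/n}$, $a_1=v\sqrt n/J$ and $z_1=0$. For $s=1,\dots,n$, query $w_s=x_{j+1}+a_sz_s$, put $\ell_s=\langle g_s,z_s\rangle$, and update
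$$z_{s+1}=\Pi\Big(z_s-\frac{g_s}{\sqrt n}\Big),\qquad a_{s+1}=a_s\,\frac{1-\gamma\ell_s+\gamma^2\ell_s^2/2}{1+\gamma^2/2}.$$
Here $\Pi$ is the projection onto the unit ball. Let $x_j$ be the mean of the stage's queries. The output is $x_1$.

**Direction.** Let $z_1^*,\dots,z_n^*$ lie in the unit ball and have path length at most $1$. The projection step gives
$$\langle g_s,z_s-z_s^*\rangle\le\frac{\sqrt n}2\big(\|z_s-z_s^*\|^2-\|z_{s+1}-z_s^*\|^2\big)+\frac{\|g_s\|^2}{2\sqrt n}.$$
Replacing $z_s^*$ by $z_{s+1}^*$ changes a squared distance by at most $4\|z^*_{s+1}-z^*_s\|$. Summing gives
$$\mathbb E\sum_s\langle g_s,z_s-z_s^*\rangle\le3\sqrt n.\tag{10}$$

**Magnitude.** Each $a_s$ is positive, and the conditional second moment of $\ell_s$ is at most $1$. Taking expectations in the update and summing gives
$$\gamma\,\mathbb E\sum_sa_s\ell_s\le(1+\gamma^2/2)\,a_1-\mathbb Ea_{n+1}.$$
For real $x$, we have $(1+x+x^2/2)(1-x+x^2/2)\ge1$, which implies $\ln(1+x+x^2/2)\ge x-x^2/2$. Therefore
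$$-\gamma\,\mathbb E\sum_s\ell_s\le\mathbb E\ln(a_{n+1}/a_1)+\gamma^2n.$$
For $0\le A\le2Ja_1$, we have $\sup_{a>0}\{A\ln(a/a_1)-a\}\le A\Gamma$. Combining these three bounds,
$$\frac1n\,\mathbb E\sum_s\ell_s(a_s-A)\le\frac{(1+\gamma^2/2)a_1+A\Gamma}{\gamma n}+A\gamma\le\frac{3v\sqrt\Gamma}{2J}+2A\sqrt{\frac\Gamma n}.\tag{11}$$

**Summing over stages.** For $1\le j\le J$, let $r_j$ be the level of rank $2^j-1$. Put $r_0=0$ and $r_{J+1}=D$. Since $1+N(r)\le2^j$ for $r<r_j$,
$$\sum_{j=1}^{J+1}(r_j-r_{j-1})\,2^{-j/2}\le v.$$
With $A_j=r_{j+1}-r_{j-1}$, it follows that
$$A_j\le2v\cdot2^{(j-1)/2},\qquad\sum_{j=1}^JA_j2^{-(j-1)/2}\le(2+\sqrt2)v,\qquad r_1\le\sqrt2\,v.$$
The first inequality allows us to use (11) with $A=A_j$ in stage $j$.

Let $\bar u_j$ be the mean of $u$ over the levels in stage $j$, with $\bar u_{J+1}=0$. Put $y_j=x_j-\bar u_j$, so that $F(y_{J+1})=0$. In stage $j$, let $\delta_s$ be the value of $u$ at the level of the $s$-th sample, minus $\bar u_{j+1}$. These vectors have norm and path length at most $A_j$. By convexity,
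$$\mathbb EF(y_j)-\mathbb EF(y_{j+1})\le\frac1n\mathbb E\sum_s\langle g_s,a_sz_s-\delta_s\rangle=\frac1n\mathbb E\sum_s\Big[\ell_s(a_s-A_j)+\langle g_s,A_jz_s-\delta_s\rangle\Big].$$
Apply (11) to the first term. Apply (10) with $z_s^*=\delta_s/A_j$ to the second, which vanishes if $A_j=0$. The right side is then at most $3v\sqrt\Gamma/(2J)+5\sqrt\Gamma A_j2^{-(j-1)/2}$.

Finally, $\mathcal L(x_1)\le F(y_1)+r_1$. Summing over the stages gives
$$\mathbb E\mathcal L(x_1)\le\Big(\frac32+5(2+\sqrt2)+\sqrt2\Big)v\sqrt\Gamma\le20v\sqrt\Gamma.\qquad∎$$

### D.4 Lower Bounds in Theorem 4.3

**The instances.** Let $\mathcal J$ be the set of integers $j$ with $\sqrt N\le4^j\le N$, and let $Q=|\mathcal J|=\Theta(\log N)$. In *corpus $j$*, the best $4^j$ samples have level $0$ and the others have level $\delta_j=2^jv/2\le D$. This corpus has $V\le\delta_j/2^j+D/\sqrt N=v$.

For a parameter $\theta>0$, define on $\mathbb R^{\mathcal J}$
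$$F(x)=\sum_{j\in\mathcal J}\mu_j|x_j|,\qquad\mu_j=\theta2^{-j}.$$
In coordinate $j$, the sample of rank $n$ and level $q$ returns $\mu_j\operatorname{sign}(w_j-u_j(q))+\xi_{nj}$. The noises are independent centered Gaussians with variances
$$\sigma_{nj}^2=\frac{\sqrt n}{4\cdot2^j}\,\mathbf 1\{n\le4^j\}.$$
They satisfy
$$\sum_j\sigma_{nj}^2\le\frac12,\qquad\sum_{n\le4^j}\sigma_{nj}^{-2}\le8\cdot4^j.\tag{12}$$
For both choices of $\theta$ below, $\sum_j\mu_j^2\le\frac43\theta^2/\sqrt N\le\frac12$ when $N$ is large. The oracles are therefore valid.

The *null instance* has $u\equiv0$ on any of these corpora. *Alternative $j$* uses corpus $j$ and $u(q)=(\delta_j-q)_+e_j$. Let $\hat w$ be the learner's output and $\varepsilon$ its worst-case error.

**(a) Linear learners.** Take $\theta=1/8$. Index the coefficients by rank, and put $H_j=\sum_{n\le4^j}|h_n|$. The learner does not see the levels, so these coefficients are the same for all the corpora.

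In the null instance, the span condition makes coordinate $j$ of every gradient zero until the last $4^j$ samples. By Cauchy–Schwarz and (12), the Gaussian $\sum_nh_n\xi_{nj}$ has variance at least $H_j^2/(8\cdot4^j)$. Its mean absolute value is therefore at least $H_j/(4\cdot2^j)$. The sign terms contribute at most $\mu_jH_j=H_j/(8\cdot2^j)$. Thus
$$\varepsilon\ge\sum_j\mu_j\,\mathbb E|\hat w_j|\ge\frac1{64}\sum_{j\in\mathcal J}\frac{H_j}{4^j}.$$

If $\varepsilon>\delta_j/2$ for some $j$, then $\varepsilon\ge vN^{1/4}/4$ and we are done. Otherwise, Lemma D.1 applied to corpus $j$ gives $H_j\ge4^jv^2/(16\varepsilon)$ for every $j$. Substituting yields $\varepsilon\ge v\sqrt Q/32$.

**(b) All learners.** Take $\theta=\sqrt{\ln Q}/8$. Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of the learner's transcript under the null instance and alternative $j$.

The two oracles differ only in coordinate $j$ of the best $4^j$ samples, where their means differ by at most $2\mu_j$. In any order, the chain rule for relative entropy and (12) give
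$$\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)\le\sum_{n\le4^j}\frac{2\mu_j^2}{\sigma_{nj}^2}\le16\theta^2=\frac{\ln Q}4.$$

Let $E_j=\{\hat w_j\ge\delta_j/2\}$. Since $\mu_j\delta_j/2=\theta v/4$,
$$\varepsilon\ge\frac{\theta v}4\,\mathbb P_j(E_j^c)\ \text{ for every }j,\qquad\varepsilon\ge\frac{\theta v}4\sum_j\mathbb P_0(E_j).$$
Suppose that $\varepsilon<\theta v/8$. Then $\mathbb P_j(E_j)>1/2$ for every $j$, and $\mathbb P_0(E_j)\le1/Q$ for some $j$. For this $j$, the data-processing inequality gives
$$\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)\ge\tfrac12\ln Q-\ln2.$$
This contradicts the upper bound once $Q>16$. Hence $\varepsilon\ge v\sqrt{\ln Q}/64$, which is of order $v\sqrt{\log\log N}$. ∎
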